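# An Accelerated Multiplicative Weights Update Escapes Saddle Points of $\ell_1$-Smooth Functions on the Simplex in $\tilde O(\epsilon^{-25/16})$ Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Panageas and Wang introduced an accelerated Multiplicative Weights Update (MWU) and studied its asymptotic avoidance of saddle points. We ask how much acceleration is possible in the Shahshahani geometry of MWU. We assume that the objective, its gradient and its Hessian are Lipschitz in the $\ell_1$ norm, and we count gradient and Hessian-vector queries. On a product of a fixed number of simplices, we give a deterministic accelerated MWU that reaches gradient norm $\epsilon$ and Nash gap $\sqrt\epsilon$ in $\tilde O(\epsilon^{-25/16})$ queries, whatever the number of actions. With random probes it reaches an $\epsilon$-second-order stationary point at the same rate, up to logarithms of the dimension. This beats the rate $\epsilon^{-7/4}$, which is optimal in Euclidean space. We also prove that every deterministic algorithm needs $\tilde\Omega(\epsilon^{-25/16})$ queries for the first-order guarantee. For randomized algorithms our lower bound is $\tilde\Omega(\epsilon^{-3/2})$.

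## 1 Introduction

The problem studied here is

$$\min_{x\in\mathcal X}f(x),\qquad \mathcal X=\Delta_1\times\dots\times\Delta_n,$$

where $f$ is smooth and non-convex and $\Delta_i$ is the simplex of mixed strategies of agent $i$. The total number of actions is $d$. MWU [AHK12] is a standard method for this problem. It is suited to objectives whose derivatives are bounded entry by entry, such as potentials of games with bounded payoffs. The Euclidean smoothness constants of these objectives can grow polynomially with $d$.

Panageas, Piliouras and Wang [PPW19] proved that MWU almost always avoids saddle points. Feng, Panageas and Wang [FPW22] treated MWU as gradient descent in the Shahshahani metric, added the momentum of [ZS18], and studied saddle avoidance for the resulting method. Neither work gives a rate, and plain MWU can take exponential time in potential games [APPS26].

Rates can be obtained by writing $x=y\circ y$ and optimizing on the sphere. Li, McKenzie and Yin [LMY21] obtain $\tilde O(\epsilon^{-2})$ in this way, and the accelerated Riemannian method of [CB23] gives $\tilde O(\epsilon^{-7/4})$. The latter is the Euclidean rate [CDHS18, JNJ18, LL22], which is now known to be optimal in high dimension [Zho26, ZWZ+26]. Better Euclidean exponents come with polynomial factors in $d$ [DCJ23, JMP25, ABSZ25].

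| Method | Domain | Queries | Saddle guarantee |
|---|---|---|---|
| MWU [PPW19], A-MWU [FPW22] | simplices | no rate | asymptotic |
| Perturbed descent [LMY21] | simplex | $\tilde O(\epsilon^{-2})$ | high probability |
| Riemannian acceleration [CB23] | manifolds | $\tilde O(\epsilon^{-7/4})$ | high probability |
| Hessian reuse [ABSZ25] | $\mathbb R^d$ | $\tilde O(d^{1/3}\epsilon^{-3/2}+d)$ | first order only |
| This work | simplices, $n$ fixed | $\tilde O(\epsilon^{-25/16})$ | high probability |

*Table 1: Comparison with related results.*

These results leave open whether an accelerated MWU can do more than inherit the Euclidean rate. Under $\ell_1$ smoothness (Assumption 1), we show that it can, and we determine the deterministic limit.

- We give an accelerated MWU that finds an $\epsilon$-stationary point deterministically with $O(n^{1/4}\epsilon^{-25/16}\log^2(1/\epsilon))$ gradient and Hessian-vector queries, for bounded initial gap and $n\le\epsilon^{-3/4}$. A randomized version finds an $\epsilon$-second-order stationary point at the same rate, up to logarithms (Theorem 2).
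- We prove that the exponent $25/16$ is optimal for deterministic algorithms, already on one simplex. Randomization can lower it by at most $1/16$ (Theorem 6).

Our method differs from the iteration of [FPW22]. It maintains a model of the Hessian, and it sometimes mixes in a pure strategy. Its main new ingredient is a property of the simplex (Lemma 3): if the Shahshahani Hessian has too many stiff directions, then a cheap multiplicative step creates a profitable deviation for some agent. The algorithm therefore either learns all the stiff directions it meets or makes large progress.

We also use several known ideas: regularized Newton steps with negative curvature [ROW20], accelerated proximal iterations [Gül92], running a convex method until it exhibits non-convexity [CDHS17], and learning a Hessian online in Frobenius norm [JMP25]. The lower bound uses the resisting oracle of [NY83]. Like [CDHS21, Zho26, ZWZ+26], it forces the algorithm to solve many ill-conditioned systems in sequence. Here those systems must share a small set of actions and be exchanged smoothly in $\ell_1$ inside a bounded domain.

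## 2 Preliminaries

**Smoothness.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\circ$ for the entrywise product. Let $\|v\|_{1,2}=(\sum_i\|v_i\|_1^2)^{1/2}$ and

$$|H|=\max\{v^\top Hw:\|v\|_{1,2},\|w\|_{1,2}\le1\}.$$

For one simplex, $|H|$ is the largest absolute entry of $H$.

**Assumption 1.** The function $f$ is $C^2$ near $\mathcal X$, and for all $x,x'\in\mathcal X$,

$$\|\nabla f(x)\|_\infty\le1,\qquad|\nabla^2f(x)|\le1,\qquad|\nabla^2f(x)-\nabla^2f(x')|\le\|x-x'\|_{1,2}.$$

For fixed $n$, this covers polynomials of fixed degree with bounded coefficients, after a scaling that does not depend on $d$.

**Queries.** A query $(x,v)\in\mathcal X\times\mathbb R^d$ returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)v$ exactly. We count only queries.

**Shahshahani gradient and Hessian.** Write $x=y\circ y$, where each block $y_i$ is a unit vector, and abbreviate $f(y\circ y)$ to $f(y)$. Let $T_y=\{s:\langle s_i,y_i\rangle=0\text{ for all }i\}$, with orthogonal projector $P$. Put $Y=\operatorname{diag}(y)$, $g=\nabla f(x)$ and $H=\nabla^2f(x)$. The deviation of agent $i$ to action $a$ is $\xi_{ia}=e_{ia}-x_i$, supported on block $i$. Its marginal cost is $\hat g_{ia}=\langle g,\xi_{ia}\rangle$. Define

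$$G=y\circ\hat g,\qquad M=PYHYP,\qquad A=M+\tfrac12P\operatorname{diag}(\hat g)P.$$

In the interior, $s\mapsto y\circ s$ is an isometry from $T_y$ onto the tangent space with the Shahshahani metric $\sum v_{ia}^2/x_{ia}$. In these coordinates $G$ and $A$ are the Riemannian gradient and Hessian. The formulas extend continuously to the boundary.

**Stationary points.** We call $x$ *$\epsilon$-stationary* if

$$\|G\|\le\epsilon\quad\text{and}\quad\hat g_{ia}\ge-\sqrt\epsilon\ \text{ for all }i,a.$$

It is *$\epsilon$-second-order stationary* if also $A\succeq-\sqrt\epsilon I$.

The gradient condition is the stopping rule of [FPW22]. Every vertex satisfies it, which is why we also bound the Nash gap. Up to a constant, that bound follows from the other two conditions. Indeed, $w=Pe_{ia}$ satisfies $w^\top Aw\le4x_{ia}+\frac12(1-2x_{ia})\hat g_{ia}$. If $\|G\|\le\epsilon\le1$ and $\hat g_{ia}<-4\sqrt\epsilon$, then $x_{ia}<\epsilon/16$ and $w^\top Aw<-\sqrt\epsilon$.

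**Retraction and MWU.** For $s\in T_y$, let $\mathrm{Retr}_y(s)$ be $y+s/2$ with each block normalized. On the support of $x$ this is the multiplicative update

$$x^+_{ia}\propto x_{ia}\Big(1+\frac{s_{ia}}{2y_{ia}}\Big)^2.$$

The choice $s=-\eta G$ gives the MWU step $x^+_{ia}\propto x_{ia}(1-\eta\hat g_{ia}/2)^2$.

**Lemma 1.** *There is an absolute constant $\rho\ge1$ such that, under Assumption 1, the following hold for all $y,y'$, all $s\in T_y$ with $\|s\|\le1$, and $y^+=\mathrm{Retr}_y(s)$.*

1. $|f(y^+)-f(y)-\langle G,s\rangle-\frac12s^\top As|\le\rho\|s\|^3$.
2. $\|G(y^+)\|\le\|G+As\|+\rho\|s\|^2$.
3. $\|A\|\le2$, $\ \|A(y)-A(y')\|\le\rho\|y-y'\|$, *and* $\|M(y)-M(y')\|_F\le\rho\sqrt n\|y-y'\|$.

**Mixing.** To *mix in* action $(i,a)$ with weight $t$ is to replace $x$ by $x+t\xi_{ia}$, keeping the signs of $y$. The new point $y'$ satisfies

$$f(y')\le f(y)+t\hat g_{ia}+2t^2,\qquad\|y'-y\|^2\le2t.\tag{1}$$

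## 3 Algorithm

Let $0<\epsilon\le1/2$ and $n\le\epsilon^{-3/4}$. Fix a small absolute constant $c>0$ and a large absolute constant $C_0$, and set

$$\gamma=\frac{\sqrt\epsilon}3,\quad r=\frac\gamma{4\rho},\quad\theta=\sqrt n\,\gamma^{3/4},\quad R=\Big\lceil\frac{\sqrt\theta}\gamma\Big\rceil,\quad N=\Big\lceil\frac{64n}{c^2\theta}\Big\rceil.$$

Then $\gamma\le\theta\le1$. The tolerance is $\delta=(\epsilon/2)^{C_0}$ in the deterministic version. In the randomized version it is $\delta=(\epsilon\zeta/2d)^{C_0}$, where $\zeta$ is the failure probability. Put $L=\log(1/\delta)$. A *negative direction* is a unit vector $w\in T_y$ with $w^\top Aw<-\gamma$.

The algorithm runs in epochs. The superscript $\circ$ marks quantities at the first point of the current epoch.

**Algorithm 1 (one epoch).**

1. If $\|G^\circ\|>\theta^{3/2}$, move to $\mathrm{Retr}_{y^\circ}(-c\theta^{3/2}G^\circ/\|G^\circ\|)$ and end the epoch.
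2. Initialize the model described below.
3. Repeat the following $R$ times, at the current point $y$.
   - If some $\hat g_{ia}<-\gamma$, mix in $(i,a)$ with weight $r^2$ and go to the next repetition.
   - Call Momentum$(-G,0,2\gamma)$. In the randomized version, also draw a uniform unit vector $\omega\in T_y$ and call Momentum$(0,\omega,\sigma)$ for each $\sigma=2^j\gamma\le2$, $j\ge1$.
   - If a call finds a negative direction $w$, choose its sign so that $\langle G,w\rangle\le0$ and move to $\mathrm{Retr}_y(rw)$.
   - Otherwise let $s$ be the result of the first call. If $\|s\|>r$, move to $\mathrm{Retr}_y(rs/\|s\|)$. If $\|s\|\le r$, **output** $\mathrm{Retr}_y(s)$.

**The model.** Let $S=\{(i,a):|\hat g^\circ_{ia}|\le\theta\}$, with coordinate projector $I_S$, and let

$$U_0=\{w\in T_{y^\circ}:\operatorname{supp}w\subseteq S,\ w\perp G^\circ\}.$$

The model consists of a symmetric matrix $B$, initially $0$, and an unexplored subspace $U$, initially $U_0$. With $\Pi$ the projector onto $U$, the model Hessian at $y$ is

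$$\hat A=P\big(I_SM^\circ I_S-\Pi M^\circ\Pi+B\big)P+\tfrac12P\operatorname{diag}(\hat g)P.$$

To form it we only need $M^\circ$ on the orthogonal complement of $U$ in $\mathbb R^S$. That space initially has dimension at most $n+1$. The error of the model is

$$A-\hat A=P(E+\Pi M^\circ\Pi)P,\qquad E=M-I_SM^\circ I_S-B.\tag{2}$$

**Learn$(w)$.** The input is a unit $w\in T_y$ with $|w^\top(A-\hat A)w|>2\theta$. Two queries evaluate both terms of (2) at $w$.

If $|w^\top Ew|>\theta$, add $(w^\top Ew)ww^\top$ to $B$. Otherwise $q=\Pi w/\|\Pi w\|$ satisfies $|q^\top M^\circ q|>\theta$, and there are two cases.

- If $q^\top M^\circ q<-\theta$, move to $\mathrm{Retr}_{y^\circ}(c\theta q)$ and end the epoch.
- If $q^\top M^\circ q>\theta$, store $q$ and replace $U$ by $U\cap q^\perp$. Once $N$ vectors are stored, move to the point given by Lemma 3 and end the epoch.

**Solve$(b,\lambda)$.** For $b\in T_y$ and $\lambda\ge8\theta$, start from $s=0$. While the residual $e=b-(A+\lambda I)s$ has norm above $\delta$, do the following.

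- If $\hat A$ has a unit eigenvector $w$ with eigenvalue below $-4\theta$, query $Aw$. If $w$ is a negative direction, report it and stop. Otherwise call Learn$(w)$.
- If $\hat A\succeq-4\theta I$, let $v=(\hat A+\lambda I)^{-1}e$. If $\|(A-\hat A)v\|\le2\theta\|v\|$, add $v$ to $s$. Otherwise the compression of $A-\hat A$ to $\operatorname{span}\{v,(A-\hat A)v\}$ has norm above $2\theta$, and we call Learn on an extreme eigenvector of this compression.

**Momentum$(b,s_0,\sigma)$.** Set

$$\Theta=8\theta+2\sigma,\qquad\alpha=\sqrt{\frac\sigma{2\Theta+\sigma}},\qquad\beta=\frac{1-\alpha}{1+\alpha},\qquad m=\lceil4L/\alpha\rceil,\qquad s_{-1}=s_0.$$

For $k=0,\dots,m-1$, compute

$$z_k=s_k+\beta(s_k-s_{k-1}),\qquad s_{k+1}=\mathrm{Solve}(b+\Theta z_k,\ \sigma+\Theta).$$

Initially and after each iteration, compute the compression of $A$ to the span of $b$ and the iterates so far. Stop if this span contains a negative direction or if Solve reports one. Otherwise return $s_m$.

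## 4 Saddle Escape Analysis

**Theorem 2.** *Suppose Assumption 1 holds, $0<\epsilon\le1/2$ and $n\le\epsilon^{-3/4}$. Let $x_0\in\mathcal X$ be any starting point and $\Gamma=\max\{1,f(x_0)-\min f\}$.*

1. *The deterministic version outputs an $\epsilon$-stationary point after $O\big(\Gamma n^{1/4}\epsilon^{-25/16}\log^2(1/\epsilon)\big)$ queries.*
2. *The randomized version stops after $O\big(\Gamma n^{1/4}\epsilon^{-25/16}\log^2(d/\epsilon\zeta)\big)$ queries. With probability at least $1-\zeta$ its output is $\epsilon$-second-order stationary.*

Assumption 1 allows $M$ to have about $n/\theta^2$ eigenvalues above $\theta$. The next lemma shows that the algorithm never has to learn more than $O(n/\theta)$ of them in an epoch.

**Lemma 3 (stiff directions expose a deviation).** *Suppose $\|G^\circ\|\le\theta^{3/2}$, and $q_1,\dots,q_N\in U_0$ are orthonormal with $q_j^\top M^\circ q_j>\theta$. From the products $H^\circ(y^\circ\circ q_j)$ one can compute a multiplicative step from $y^\circ$, followed by a mixing step, that together decrease $f$ by at least $2c^2\theta^3$.*

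**Lemma 4.** *Learn is called $O(n/\theta)$ times in an epoch. An epoch ended by Step 1 or by Learn decreases $f$ by at least $c^2\theta^3/8$.*

**Lemma 5.** *A call of Momentum in Algorithm 1 makes $O((1+\sqrt{\theta/\sigma})L^2)$ queries, plus $O(1)$ for each call of Learn. If Momentum$(-G,0,2\gamma)$ returns a vector $s$, then*

$$s^\top As\ge-\gamma\|s\|^2,\qquad\|(A+2\gamma I)s+G\|\le\gamma r/4.\tag{3}$$

*If $\lambda_{\min}(A)<-2\gamma$, the probability that all the calls Momentum$(0,\omega,\sigma)$ return vectors is at most $\sqrt{\delta d}$.*

An epoch thus spends $O(n/\theta)$ queries on learning and $\tilde O(R\sqrt{\theta/\gamma})$ on momentum. Our choice of $\theta$ balances these costs. The proofs are in the Appendix.

## 5 Lower Bound

**Theorem 6.** *There is an absolute constant $C$ such that, for every sufficiently small $\epsilon$, the following hold on a single simplex with a suitable number $d\le\epsilon^{-3/8}$ of actions.*

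1. *A deterministic algorithm that finds an $\epsilon$-stationary point of every $f$ satisfying Assumption 1 needs at least $\epsilon^{-25/16}/\log^C(1/\epsilon)$ queries in the worst case.*
2. *A randomized algorithm that does so with probability at least $1/2$ needs at least $\epsilon^{-3/2}/\log^C(1/\epsilon)$ queries in the worst case.*

Adding agents on which $f$ does not depend extends the bounds to every $n$.

**Corollary 7.** *For fixed $n$ and an unrestricted number of actions, the deterministic query complexity of finding an $\epsilon$-stationary point under Assumption 1 is $\tilde\Theta(\epsilon^{-25/16})$.*

The hard function has a parameter $\nu\approx\epsilon^{-1/16}$. A binary counter on polylogarithmically many actions passes through $\nu^{24}$ stages. Each stage requires solving a linear system on a path of length $3\nu$, which takes $\Omega(\nu)$ queries. The paths are hidden among $O(\nu^6)$ actions, so the algorithm could learn them all in the time of about $\nu^5$ stages. We therefore replace them every $\nu^5$ stages. Random paths give matrices with small entries, and this lets Assumption 1 tolerate replacement at that speed.

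## 6 Conclusion

For $\ell_1$-smooth objectives on a fixed number of simplices, an accelerated MWU escapes saddle points faster than the optimal Euclidean rate, and $25/16$ is the exact deterministic exponent for stationarity. Two gaps remain. The randomized exponent is only located in $[3/2,25/16]$, and we have not shown that the factor $n^{1/4}$ is necessary. The algorithm also uses dense linear algebra between queries, so our bounds concern queries rather than running time.

## Appendix A: Proofs for the Algorithm

### A.1 Proof of Lemma 1

By Cauchy–Schwarz, $\|y\circ s\|_{1,2}\le\|s\|$ and $\|x-x'\|_{1,2}\le2\|y-y'\|$. Also $\|y^+-y\|\le\|s\|/2$ and $\|P(y)-P(y')\|\le2\|y-y'\|$. In each block,

$$x_i^+-x_i=y_i\circ s_i+\tfrac14\big(s_i\circ s_i-\|s_i\|^2x_i\big)+O(\|s_i\|^3)\quad\text{in }\ell_1.\tag{4}$$

Substituting (4) into Taylor's formula proves part 1.

For part 2, the vector $g-\hat g$ is constant on each block, so $G(y^+)=P(y^+)v$ with $v=y^+\circ(g^+-g+\hat g)$. By (4) and Assumption 1,

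$$v=G+\tfrac12s\circ\hat g+YHYs+O(\|s\|^2).$$

Hence $Pv=G+As+O(\|s\|^2)$ and $\|(I-P)v\|=O(\|s\|)$. Part 2 follows because $\|P(y^+)(I-P)\|\le\|s\|$.

For part 3, take any symmetric $H$ and vectors $u,u'$, and write $\bar u=\max_i\|u_i\|$. Then

$$\|\operatorname{diag}(u)H\operatorname{diag}(u')\|\le\bar u\,\bar u'|H|,\qquad\|\operatorname{diag}(u)H\operatorname{diag}(u')\|_F\le\|u\|\,\bar u'|H|.$$

The second bound holds because every row satisfies $\sum_j\max_bH_{ia,jb}^2\le|H|^2$. Moreover $\|y\|=\sqrt n$, $\|\hat g\|_\infty\le2$, and

$$\|\hat g(x)-\hat g(x')\|_\infty\le3\|x-x'\|_{1,2}.\tag{5}$$

These give $\|A\|\le2$. Changing the factors of $PYHYP$ and $P\operatorname{diag}(\hat g)P$ one at a time gives the two Lipschitz bounds. ∎

### A.2 Proof of Lemma 3

We drop the superscript $\circ$. Diagonalize the compression of $M$ to the span of the $q_j$, and keep the orthonormal eigenvectors $u_j$ with eigenvalues $\mu_j\ge\theta/2$. The trace of the compression exceeds $N\theta$, so $\sum_j\mu_j\ge N\theta/2\ge32n/c^2$.

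Define

$$h_{ia,j}=\xi_{ia}^\top HYu_j,\qquad\ell_{ia}=\sum_jh_{ia,j}^2/\mu_j.$$

Since $YPe_{ia}=y_{ia}\xi_{ia}$, we have $(Mu_j)_{ia}=y_{ia}h_{ia,j}$. Therefore

$$\sum_{i,a}x_{ia}\ell_{ia}=\sum_j\frac{\|Mu_j\|^2}{\mu_j}\ge\sum_j\mu_j\ge\frac{32n}{c^2},\qquad\sum_{i,a}x_{ia}\Big(1+\frac{\hat g_{ia}^2}{\theta^3}\Big)\le n+1\le2n.$$

So some action $(i,a)$ has $\ell:=\ell_{ia}\ge16c^{-2}(1+\hat g_{ia}^2/\theta^3)$. With $t=c\theta^{3/2}$ and $c\le1/3$, this gives $\sqrt\ell\ge12$ and $|\hat g_{ia}|\le t\sqrt\ell/4$.

Let

$$s=-\frac t{\sqrt\ell}\sum_j\frac{h_{ia,j}}{\mu_j}u_j\in U_0,\qquad y^+=\mathrm{Retr}_y(s).$$

Then

$$s^\top Ms=t^2,\qquad\|s\|^2\le2t^2/\theta=2c^2\theta^2,\qquad\xi_{ia}^\top HYs=-t\sqrt\ell.$$

Because $s\in U_0$, we have $\langle G,s\rangle=0$ and $s^\top As\le t^2+\theta\|s\|^2/2\le2t^2$. For small $c$, Lemma 1 yields

$$f(y^+)-f(y)\le t^2+2\sqrt2\rho c\,t^2\le2t^2.$$

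After this step, the marginal cost of $(i,a)$ is, by (4),

$$\hat g^+_{ia}=\langle g^+,\xi_{ia}\rangle-\langle g_i^+,x_i^+-x_i\rangle=\hat g_{ia}+\xi_{ia}^\top HYs-\langle G_i,s_i\rangle+O(\|s\|^2).$$

Here $|\langle G_i,s_i\rangle|\le\theta^{3/2}\|s\|\le2t$. The last term is at most $t$ for small $c$, since $\|s\|^2\le2ct$. Thus $\hat g^+_{ia}\le-\frac34t\sqrt\ell+3t\le-6t$. By (1), mixing in $(i,a)$ with weight $t$ decreases $f$ by at least $4t^2$. The net decrease is at least $2t^2$. ∎

### A.3 Proof of Lemma 4

When the model is initialized, $\sum_{(i,a)\notin S}x^\circ_{ia}\le\|G^\circ\|^2/\theta^2\le\theta$. Row $(i,a)$ of $M$ has squared norm $x_{ia}\|PYH\xi_{ia}\|^2\le4x_{ia}$. Hence initially $\|E\|_F^2\le8\theta$.

Each repetition of Step 3 moves $y$ by at most $\sqrt2r\le\gamma/\rho$. By Lemma 1 it changes $E$ by at most $\sqrt n\gamma$ in Frobenius norm. Each update of $B$ decreases $\|E\|_F^2$ by $(w^\top Ew)^2>\theta^2$. So throughout the epoch,

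$$\|E\|_F\le Z:=\sqrt{8\theta}+R\sqrt n\gamma=O(\sqrt{n\theta}).$$

The moves increase $\|E\|_F^2$ by at most $2Z\cdot R\sqrt n\gamma\le2Z^2$ in total. There are therefore at most $3Z^2/\theta^2=O(n/\theta)$ updates of $B$. There are at most $N$ other calls of Learn.

It remains to check the three ways of ending an epoch early. By Lemma 1, Step 1 changes $f$ by at most $(-c+c^2+\rho c^3)\theta^3$. If $q\in U_0$ and $q^\top M^\circ q<-\theta$, then $q^\top A^\circ q<-\theta/2$ and $q\perp G^\circ$, so the step $c\theta q$ changes $f$ by at most $(-c^2/4+\rho c^3)\theta^3$. The last case is Lemma 3. All three changes are measured from $y^\circ$, and each is at most $-c^2\theta^3/8$ for small $c$. ∎

### A.4 Proof of Lemma 5

*Solves.* An iteration of Solve uses $O(1)$ queries. If it adds $v$ to $s$, the new residual is $-(A-\hat A)v$. Its norm is at most $2\theta\|v\|\le\|e\|/2$, because $\hat A+\lambda I\succeq4\theta I$. So every iteration halves the residual, calls Learn, or stops. A completed solve gives

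$$\|(A+(\sigma+\Theta)I)s_{k+1}-b-\Theta z_k\|\le\delta.\tag{6}$$

*Convergence.* Suppose the span $\mathcal K$ of $b$ and the iterates so far contains no negative direction. Then the compression $A'$ of $A$ to $\mathcal K$ satisfies $A'+\sigma I\succeq(\sigma/2)I$. Projecting (6) onto $\mathcal K$ shows that it also holds with $A'$ in place of $A$.

Let $e_k=s_k-(A'+\sigma I)^{-1}b$. Along an eigenvector of $A'+\sigma I$ with eigenvalue $\mu$,

$$e_{k+1}=\tau\big((1+\beta)e_k-\beta e_{k-1}\big)+\eta_k,\qquad\tau=\frac\Theta{\Theta+\mu}.\tag{7}$$

The error vectors $\eta_k$ have norm at most $\delta/\Theta$. We have $0<\tau\le1-\alpha^2=4\beta/(1+\beta)^2$. The characteristic roots are therefore conjugate, with modulus $\sqrt{\tau\beta}\le1-\alpha$. The response to a unit impulse after $j$ steps is at most $(j+1)(1-\alpha)^j$, and these bounds sum to $\alpha^{-2}$. Since $\alpha^2\Theta\ge\gamma/2$,

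$$\|e_k\|\le(2k+1)(1-\alpha)^k\|e_0\|+2\delta/\gamma.\tag{8}$$

The quantities $1/\alpha$, $\|b\|$ and $\|e_0\|$ are polynomial in $1/\epsilon$. By (8), so is the norm of every right-hand side passed to Solve. Each solve thus needs $O(L)$ halvings. Updating the compression costs one query per iterate, and the query bound follows.

If the call returns a vector, (8) gives $\|e_k\|\le3\delta/\gamma$ for $m-2\le k\le m$. By (6),

$$\|(A+\sigma I)s_m-b\|\le\delta+\Theta\|s_m-z_{m-1}\|=O(\delta/\gamma).$$

For large $C_0$ this proves the second part of (3). The first part holds because $s_m\in\mathcal K$.

*Probes.* Let $v$ be a unit eigenvector of $A$ with eigenvalue $\lambda<-2\gamma$. Since $\|A\|\le2$, one of the probes has $\sigma\le|\lambda|<2\sigma$. With probability at least $1-\sqrt{\delta d}$ we have $|\langle\omega,v\rangle|\ge\sqrt\delta$. Assume this, choose the sign of $v$ so that $\langle\omega,v\rangle>0$, and suppose that this probe returns a vector. As $b=0$, we get $\|s_m\|\le3\delta/\gamma$.

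By (6), the numbers $p_k=\langle s_k,v\rangle$ satisfy (7) with $\mu=\lambda+\sigma\in(-\sigma,0]$. Now $\tau\ge1$, and the errors are at most $\eta=\delta/\gamma$. For large $C_0$ we have $(m+2)^2\eta<\sqrt\delta\le p_0$. We claim that

$$p_k-p_{k-1}\ge-k\eta,\qquad p_k\ge p_0-k^2\eta.$$

If these hold at $k<m$, then $p_k+\beta(p_k-p_{k-1})\ge0$. Since $\tau\ge1$, it follows that $p_{k+1}\ge p_k-(k+1)\eta$, which proves the claim by induction. Thus $p_m>4\eta$, contradicting $\|s_m\|\le3\eta$. ∎

### A.5 Proof of Theorem 2

Every repetition of Step 3 that moves the point without producing the output decreases $f$ by at least $\gamma r^2/4$. For a mixing step this follows from (1). For a negative direction, Lemma 1 gives a decrease of at least $\gamma r^2/2-\rho r^3=\gamma r^2/4$. For the step $p=rs/\|s\|$ with $\|s\|>r$, (3) gives

$$\langle G,p\rangle\le-p^\top(A+2\gamma I)p+\gamma r^2/4,$$

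so $\langle G,p\rangle+\frac12p^\top Ap\le-\frac54\gamma r^2$, and Lemma 1 applies again.

A full epoch therefore decreases $f$ by $\Omega(R\gamma^3)=\Omega(\sqrt\theta\gamma^2)$. By Lemma 4 an epoch that ends early does too, since $\theta\ge\gamma^{3/4}$ implies $\theta^3\ge\sqrt\theta\gamma^2$. So there are $O(\Gamma\theta^{-1/2}\gamma^{-2})$ epochs.

The sum of $1+\sqrt{\theta/\sigma}$ over all probes is $O(\sqrt{\theta/\gamma})$, because $\theta/\gamma\ge\gamma^{-1/4}$. By Lemmas 4 and 5, an epoch costs

$$O\big(n/\theta+R\sqrt{\theta/\gamma}\,L^2\big)=O(nL^2/\theta)$$

queries. The total is

$$O(\Gamma n\theta^{-3/2}\gamma^{-2}L^2)=O(\Gamma n^{1/4}\gamma^{-25/8}L^2),$$

which is the stated bound.

At the output $y^+=\mathrm{Retr}_y(s)$ we have $\|s\|\le r$. Lemma 1 and (3) give

$$\|G(y^+)\|\le2\gamma r+\gamma r/4+\rho r^2\le\epsilon.$$

No mixing step was taken at $y$, so (5) gives $\hat g_{ia}(y^+)\ge-\gamma-3r\ge-\sqrt\epsilon$. This proves part 1.

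Since $\Gamma\le2n$, Step 3 is repeated $O(\Gamma/\gamma^3)=O(\epsilon^{-9/4})$ times in all. By Lemma 5 and a union bound, with probability at least $1-\zeta$ the randomized version does not produce its output from a point with $\lambda_{\min}(A)<-2\gamma$. In that case Lemma 1 gives $\lambda_{\min}(A(y^+))\ge-2\gamma-\rho r\ge-\sqrt\epsilon$. ∎

## Appendix B: Proof of Theorem 6

The parameters in this appendix are independent of those of Section 3. Let $\nu$ be a large power of two, and put

$$J=24\log_2\nu,\qquad R=\nu^5,\qquad k=8\nu^6.$$

We write $\lesssim$ for inequality up to a fixed power of $J$. Take the complete binary tree of height $J$. Its leaves $t=1,\dots,\nu^{24}$, from left to right, are the *stages*. Its nodes of height $\log_2R$ are the *epochs*.

### B.1 The hard function

**Paths.** Stage $t$ has vectors $q_{t,1},\dots,q_{t,3\nu}\in\mathbb R^k$. All vectors belonging to the stages of one epoch $e$ are orthonormal. Set

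$$a_t=\frac1{\sqrt\nu}\sum_{j\le\nu}q_{t,j},\qquad b_t=\frac1{\sqrt\nu}\sum_{j>2\nu}q_{t,j},\qquad W_e=\frac12\sum_{t\in e}\sum_{j<3\nu}\big(q_{t,j}q_{t,j+1}^\top+q_{t,j+1}q_{t,j}^\top\big).$$

We call the paths *spread* if all entries of all $a_t$, $b_t$ and $W_e$ are at most $J/\sqrt k$ in absolute value.

We have $\|W_e\|=\cos(\pi/(3\nu+1))$. On each path, $K_e=2\nu^2(I-W_e)$ acts as $\nu^2$ times the tridiagonal matrix with rows $(-1,2,-1)$. The inverse of that tridiagonal matrix has entries $i(3\nu+1-j)/(3\nu+1)$ for $i\le j$. Hence, for large $\nu$ and $t\in e$,

$$2\nu^2(1-\|W_e\|)\ge1,\qquad b_t^\top K_e^{-1}a_t=\frac{(\nu+1)^2}{4\nu(3\nu+1)}\ge\frac1{12}.\tag{9}$$

Fix a smooth, even, compactly supported $\psi$ that equals $1$ on $[-1,1]$ and satisfies $-\frac12\le s\psi'(s)\le0$. For $w\in\mathbb R^k$ define

$$Q_e=\nu^2w^\top W_ew,\qquad N_e=\nu^2\sqrt k\,\|W_ew\|_{2J},\qquad T_e(w)=Q_e\,\psi(Q_e/R^3)\,\psi(N_e/R^2).$$

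**Counter.** The root has its own register in $\mathbb R^{16J}$. At each lower height there are two such registers, one shared by the left children and one by the right children. Together they form $z\in\mathbb R^D$, with $D=16J(2J+1)$. Write $z_v$ for the register of node $v$.

A node $v$ of height $j$ has a *key* $p_v\in\mathbb R^{16J}$ of norm $r_j=\min\{2^j,\nu^8\}$. Fix a smooth nonincreasing $\phi$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. Put

$$\tau_v=\|z_v-p_v\|^2/r_j^2,\quad\sigma_v=\phi(4\tau_v),\quad\beta_v=\phi(16\tau_v),\quad\alpha_v=\phi(64\tau_v),\quad\omega_v=e^{-\tau_v}.$$

A point *misses* the key if $\tau_v>1/4$. In that case $\sigma_v,\beta_v,\alpha_v$ vanish near the point.

Let $A_j=16(2+2/J)^j$, so that $2^j\le A_j=O(2^j)$. Fix a smooth $\vartheta:\mathbb R\to[0,16]$ with compactly supported derivative, $|\vartheta'|\le1$, and $\vartheta(s)=8+s$ on $[-4,4]$. For a leaf $t$, and for an internal node $v$ with left and right children $v0$ and $v1$, define

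$$P_t=\vartheta(\langle a_t,w\rangle),\qquad\chi_t=1-\phi(20\langle b_t,w\rangle),$$

$$P_v=\Phi_{v0}+\alpha_{v0}\Phi_{v1},\qquad\chi_v=\alpha_{v0}\alpha_{v1}.$$

For every node $v$ of height $j$, let

$$\Phi_v=(1-\beta_v)P_v+\beta_vA_j+\frac{A_j}J\,\omega_v\big[1-(1-\sigma_v)(1-\chi_v)\big].$$

Informally, $\chi_v=1$ means that the work below $v$ is finished, and then $\omega_v$ draws the register to its key. By induction $0\le P_v\le A_j$. Hence $\Phi:=\Phi_{\rm root}$ is nondecreasing in each of the quantities $\sigma_v,\beta_v,\alpha_v,\omega_v,\chi_t$.

For an epoch $e$, let $S_e(z)$ be the product of $1-\beta_v$ over all nodes $v$ from the root to $e$, times the product of $\alpha_{v'}$ over the left siblings $v'$ of those nodes. Define

$$F(z,w)=\nu^2\|w\|^2-\sum_eS_e(z)T_e(w)-\Phi(z,w)+V(z).$$

Here $V$ is the sum of $(\|z'\|-2r_j)_+^3$ over all registers $z'$, where $j$ is the height of the register.

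**Embedding.** Let $\Lambda=J^{C_1}$ for a large absolute constant $C_1$, and $h=1/(\Lambda\nu^8)$. Choose $\nu$ as the largest power of two with $\sqrt\epsilon\le h/\Lambda^2$. Then $\nu\ge\epsilon^{-1/16}/\operatorname{polylog}(1/\epsilon)$.

The simplex has one spare action, $D$ counter actions and $k$ work actions, so $d\le\epsilon^{-3/8}$. Let $\bar x$ give mass $1/2$ to the spare action, $1/(4D)$ to each counter action and $1/(4k)$ to each work action. Denote the counter and work parts of $x-\bar x$ by $u^c$ and $u$. The hard function is

$$f(x)=\frac{h^3}\Lambda F(z,w),\qquad z=\frac{u^c}h,\quad w=\frac{\sqrt k\,u}h.$$

### B.2 Structure and smoothness

Near any point and for any internal node $v$, either $\alpha_{v0}\equiv0$ or $\sigma_{v0}\equiv\beta_{v0}\equiv1$. In the first case the right subtree of $v$ has no effect. In the second, the left subtree acts only through $\tau_{v0}$. Following these alternatives from the root shows that, locally, $F$ involves at most one node per register, one pair $(a_t,b_t)$, and one $T_e$.

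By monotonicity, the gradient of $-\Phi$ in a register is $\mu(z_v-p_v)$ with $\mu\ge0$, where $v$ is the node involved. Also $\|\nabla_w\Phi\|\le1+O(1/J)\le2$. The homogeneity of $Q_e$ and $N_e$ and the bound on $s\psi'(s)$ give $|\langle w,\nabla T_e\rangle|\le2|Q_e|$. By (9), at every point,

$$\langle w,\nabla_wF\rangle\ge\|w\|^2-2\|w\|.\tag{10}$$

**Lemma 8.** *If the paths are spread, then $f$ satisfies Assumption 1. Apart from the contribution of $V$, its partial derivatives on the simplex are $O(\Lambda^{-2})$.*

*Proof.* Measure derivatives in the norm $\|z\|+\|w\|_1/\sqrt k$. The linear forms $a_t$ and $b_t$ have norm at most $J$.

Locally $\Phi$ is a sum of $O(J)$ terms. A term of height $j$ is $A_j$ times a product of $O(J)$ factors, each bounded by $1$ and with $i$-th derivative $\lesssim r_j^{-i}$. For $i=1,2,3$ this gives

$$\|\nabla^i\Phi\|\lesssim\max_j2^jr_j^{-i}\le\nu^{8(3-i)}.$$

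On the support of $T_e$ we have $\|\nabla Q_e\|\le2N_e=O(R^2)$. Since the paths are spread, $\|\nabla^2Q_e\|\le2\nu^2J\sqrt k\lesssim R$. For the same reason, the map $w\mapsto\nu^2\sqrt kW_ew$ has norm $\lesssim R$ into $\ell_{2J}$, as $k^{1/(2J)}\le2$. By Hölder's inequality, the $i$-th derivative of $\|\cdot\|_{2J}$ at $v\ne0$ has norm $O(J^i)\|v\|_{2J}^{1-i}$ with respect to $\ell_{2J}$. So $N_e/R^2$ has $i$-th derivative $\lesssim R^{-i}$ wherever $N_e\ge R^2$.

It follows that $\|\nabla^iT_e\|\lesssim R^{3-i}$ for $0\le i\le3$. All factors of $S_e$ have scale at least $R$. Therefore

$$\|\nabla^i(S_eT_e)\|\lesssim R^{3-i}\le\nu^{8(3-i)}.$$

A displacement of $x$ with unit $\ell_1$ norm moves $(z,w)$ by at most $1/h$. So $\Phi$ and the terms $S_eT_e$ contribute $\lesssim\Lambda^{i-4}$ to the $i$-th derivative of $f$, with an implied power of $J$ independent of $C_1$. The remaining terms of $f$ are

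$$8\Lambda^{-2}\|u\|^2+\Lambda^{-1}\sum_{\text{registers }u'\text{ of }u^c}(\|u'\|-2hr_j)_+^3.$$

On the simplex, each cube has bounded gradient, bounded Hessian and $O(1)$-Lipschitz Hessian. Taking $C_1$ large proves both claims. ∎

### B.3 Stationary points are near the last key

**Lemma 9.** *If the paths are spread, no $\epsilon$-stationary point of $f$ misses the key of the root.*

*Proof.* Let $x$ be $\epsilon$-stationary and $g=\nabla f(x)$. The Nash gap bound says that

$$\langle g,x-x'\rangle\le\sqrt\epsilon\quad\text{for every }x'\text{ in the simplex}.\tag{11}$$

*Step 1: $x$ is away from the boundary.* Take $x'=\bar x$ in (11). By Lemma 8 and $hr_j\le1/\Lambda$, every register $u'$ of $u^c$ satisfies $(\|u'\|-2/\Lambda)_+^3=O(1/\Lambda)$. For large $C_1$, every counter action thus has mass in $[\frac3{16D},\frac5{16D}]$.

Next let $x'$ agree with $x$ on the counter actions and with $\bar x$ on the work actions, with the remaining mass on the spare action. Then (10) and (11) give $\|w\|^2-2\|w\|\le1/(h^2\Lambda)$. Hence $\|u\|_1\le h\|w\|\le1/16$, and the spare action has mass at least $3/8$.

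The partial derivative for the spare action is zero, so $\|G\|\le\epsilon$ forces $|\langle g,x\rangle|\le2\epsilon$. Therefore

$$\sum_ax_ag_a^2\le9\epsilon^2,\qquad g_a\ge-2\sqrt\epsilon\ \text{ for all }a.\tag{12}$$

We now bound $\sum g_au_a$ over the work actions. Those with $x_a\ge1/(8k)$ contribute at most $3\epsilon\sqrt{8k}\|u\|\le9\epsilon h\|w\|$. The others have $u_a<-1/(8k)$, so $g_au_a\le16k\sqrt\epsilon\,u_a^2$. Dividing by $h^3/\Lambda$ and using (10),

$$\|w\|^2-2\|w\|\le9\Lambda^{-3}\|w\|+16\Lambda^{-1}\|w\|^2.$$

So $\|w\|\le3$. Then $\|u\|_\infty\le3h/\sqrt k\le1/(8k)$, and every work action has mass at least $1/(8k)$. Now (12) yields

$$\|\nabla F\|=O(\sqrt D\,\Lambda\epsilon/h^2)=O(\sqrt D/\Lambda^3)\le J^{-2}.$$

*Step 2: no register is strongly attracted.* Since $\|w\|\le3$, both cutoffs in $T_e$ equal $1$ near $w$, and $|T_e|\le9\nu^2$. So the terms $S_eT_e$ contribute $O(J\nu^2/R)=o(J^{-2})$ to $\nabla_zF$. In a register of height $j$, the rest of the gradient is

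$$\mu(z_v-p_v)+3(\|z_v\|-2r_j)_+^2\frac{z_v}{\|z_v\|}.$$

These two vectors have nonnegative inner product, so each has norm at most $2J^{-2}$. Hence

$$\|z_v\|<3r_j,\qquad\tau_v<16,\qquad\mu\|z_v-p_v\|\le2J^{-2}.\tag{13}$$

*Step 3: descend the tree.* Call a node $v$ *open* if:

- $\alpha_v<1$;
- every strict ancestor of $v$ has $\sigma<1$;
- every left sibling of $v$ or of an ancestor of $v$ has $\alpha=1$.

Suppose $x$ misses the key of the root. Then the root is open.

For an open node $v$, the coefficient of $\Phi_v$ in $\Phi$ is $1$, and $\tau_v>1/128$. If $\sigma_v=1$ or $\chi_v=1$, the term containing $\omega_v$ alone gives

$$\mu\|z_v-p_v\|\ge\frac{A_j}J\,e^{-16}\,\frac{2\sqrt{\tau_v}}{r_j}=\Omega(1/J).$$

This contradicts (13) for large $J$. So every open node has $\sigma_v<1$ and $\chi_v<1$.

An open internal node therefore has an open child: the left one if $\alpha_{v0}<1$, and the right one otherwise. We reach an open leaf $t$, in some epoch $e$. Then $S_e=1$, and

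$$\nabla_wF=K_ew-a_t-\mu'b_t\qquad\text{for some }\mu'\ge0.$$

By (9) we have $K_e\succeq I$ and $\langle b_t,w\rangle\ge1/12-J^{-2}\ge1/20$. Thus $\chi_t=1$, a contradiction. ∎

### B.4 Deterministic algorithms

Count the output as a final query. We answer $\nu/4$ queries in each stage $t=1,\dots,\nu^{24}$, building $f$ as we go.

**Keys.** The key of a node is chosen after the last stage below it, so that all queries made so far miss it. This is possible. A ball of radius $r_j/2$ covers at most a fraction $e^{-2J}$ of the sphere of radius $r_j$ in $\mathbb R^{16J}$, and there are fewer than $2^{2J}$ queries.

**Paths.** During epoch $e$ we keep a list of vectors in $\mathbb R^k$, initially empty. To *draw* a vector is to choose a uniform unit vector orthogonal to the list and append it.

At the start of stage $t$ we draw $q_{t,1},\dots,q_{t,\nu}$, which fixes $a_t$. To evaluate a product $W_e\xi$, we append $\xi$ to the list and draw the next vector of path $t$. This vector and all later ones are orthogonal to $\xi$, so $W_e\xi$ is now determined.

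Consider a query with work component $w$, whose direction has work component $w'$. The value, gradient and Hessian-vector product of $T_e$ are determined by four products: $W_e$ applied to

$$w,\qquad w',\qquad\nabla\|\cdot\|_{2J}(W_ew),\qquad\nabla^2\|\cdot\|_{2J}(W_ew)\,W_ew'.$$

If $W_ew=0$, we replace the last two vectors by zero. We evaluate these four products for every query. After $\nu/4$ queries we have drawn $q_{t,2\nu}$, and we draw the last $\nu$ vectors of the path. The list never has more than $4\nu R=k/2$ members.

**Consistency.** A query in stage $t$ misses the keys of $t$, of its ancestors and of all nodes to its right. It also has $\langle b_t,w\rangle=0$. So near the query, $t$ and its ancestors have $\sigma=\beta=\alpha=\chi=0$, and everything to the right of $t$ in $\Phi$ is multiplied by zero. The gates $S_{e'}$ of later epochs vanish too. The answer therefore depends only on data already fixed and on the four products. All answers agree with the final $f$.

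**The paths are spread.** Each vector $q$ is uniform on the unit sphere of a subspace of dimension at least $k/2$. So, conditionally on the past, each coordinate satisfies $\mathbb E\,e^{sq(a)}\le e^{s^2/k}$.

Each entry of $a_t$ or $b_t$ is a sum $\sum c_jq_j(a)$ over drawn vectors, where $c_j$ is determined before $q_j$ is drawn and $\sum c_j^2\le1$. Each entry of $W_e$ is the average of two such sums. There the coefficients are coordinates of the preceding path vectors, and $\sum c_j^2\le1$ by orthonormality.

By the exponential supermartingale bound, such a sum exceeds $J/\sqrt k$ in absolute value with probability at most $2e^{-J^2/4}$. There are only $e^{O(J)}$ sums, so some outcome of the draws has spread paths.

For that outcome, $f$ satisfies Assumption 1 by Lemma 8. All $\nu^{25}/4$ queries miss the key of the root, so none is $\epsilon$-stationary by Lemma 9. Since $\nu^{25}\ge\epsilon^{-25/16}/\operatorname{polylog}(1/\epsilon)$, part 1 follows.

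### B.5 Randomized algorithms

Fix any spread paths, and choose all keys independently and uniformly on their spheres. List the nodes in post-order as $v_1,v_2,\dots$, so that the root comes last.

Suppose a query misses the keys of $v_i,v_{i+1},\dots$. Every node after $v_i$ is either an ancestor of $v_i$, and then has $\chi=0$ near the query, or lies to its right and is multiplied by zero. So the answer depends only on the keys of $v_1,\dots,v_i$.

Fix the algorithm's random seed, count its output as a query, and answer query $i$ as though it missed the keys of $v_i,v_{i+1},\dots$. In this simulation, query $i$ is independent of those keys. Over $2^J$ queries, the probability that one of the assumed misses fails is at most $2^J\cdot2^{J+1}e^{-2J}<1/2$. Otherwise the simulation agrees with the real run, and every query misses the key of the root.

By Lemma 9 and averaging, some choice of keys makes an algorithm with fewer than $2^J=\nu^{24}$ queries fail with probability above $1/2$. Since $\nu^{24}\ge\epsilon^{-3/2}/\operatorname{polylog}(1/\epsilon)$, part 2 follows. ∎
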